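# Below Gradient Variation: Constant Regret for Gradually Varying Losses in Universal Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-variation bounds are the standard account of why slowly changing losses are easy to learn. Without knowing the curvature, one algorithm can attain regret $O(\sqrt{V_T})$, $O(\frac d\alpha\log V_T)$ and $O(\frac1\lambda\log V_T)$ for smooth convex, $\alpha$-exp-concave and $\lambda$-strongly convex losses. We show that slow change is worth much more than these bounds indicate.

Call a gradient sequence *gradual* if, in every direction and on every prefix, its squared increments sum to at most $2-\varepsilon$ times its squares. For gradual smooth convex losses on any compact convex domain, we obtain regret bounded independently of $T$, even when $V_T=\Theta(T)$. For linear losses the minimax regret is $\sqrt d/\varepsilon$ up to logarithms of $d/\varepsilon$, and at $\varepsilon=0$ it becomes $\sqrt T$.

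More generally, we introduce the *excess variation* $E_T$. It never exceeds $V_T$ by more than an additive constant, and it stays bounded on gradual sequences. One anytime algorithm, using one gradient per round, attains all three universal bounds with $E_T$ in place of $V_T$. Its main component is a perturbed leader whose covariance grows with observed correlations and is spent to cancel the usual stability cost.

## 1. Introduction

In online convex optimization (OCO), a learner picks $x_t$ from a compact convex set $\mathcal X\subset\mathbb R^d$, pays $f_t(x_t)$ for an adversarial convex loss $f_t$, and observes $\nabla f_t(x_t)$. Its regret against $u\in\mathcal X$ is

$$\mathrm{Reg}_T(u)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big).$$

The worst-case rates are $\sqrt T$ for convex losses (Zinkevich, 2003), and $\frac d\alpha\log T$ and $\frac1\lambda\log T$ for exp-concave and strongly convex losses (Hazan et al., 2007).

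### 1.1 Universality and Gradient-Variation Adaptivity

*Universal* algorithms attain these rates without knowing the curvature (van Erven and Koolen, 2016; Wang et al., 2019). *Gradient-variation* algorithms (Chiang et al., 2012) replace $T$, for smooth losses, by

$$V_T=\sum_{t=2}^T\sup_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2 .$$

After partial results of Zhang et al. (2022), the two properties were obtained together by Yan et al. (2024) and Zhao et al. (2025). Yu and Zhao (2026) later simplified the method and weakened its assumptions. These rates are optimal among bounds that depend on the losses only through $V_T$ and the curvature.

### 1.2 Gradual Variation: Small Changes or Slow Changes

The lower bound $\Omega(\sqrt{V_T})$ comes from independent random signs of amplitude about $\sqrt{V_T/T}$. This sequence is small, but it is not slow: its increments are as large as its values. It says little about the slowly drifting environments that motivated $V_T$.

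Zhao et al. (2025, Section 6.1) derive gradient-variance bounds from the inequality

$$\sum_t\|g_t-g_{t-1}\|^2\le4\sum_t\|g_t-\mu\|^2,$$

where $\mu$ is the mean gradient. The ratio of these two sums is von Neumann's (1941) statistic for serial dependence. It is scale-free and tends to $2$ for white noise, so it measures slowness rather than size. This leads to our question: *what regret is achievable when the ratio stays below its white-noise value?*

### 1.3 Our Contributions and Techniques

If the ratio stays below $2-\varepsilon$ in every direction, the regret does not grow with $T$. This requires no curvature of the losses or of the domain.

- **Universal regret below gradient variation (Theorem 2).** All three bounds hold with the excess variation $E_T$ in place of $V_T$.
- **Weak prediction suffices (Theorem 1).** Optimistic bounds stay bounded only if the total prediction error does. For linear losses, we need only that an unknown linear predictor explains a fixed fraction of the gradient energy in each direction.
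- **Sharpness (Theorem 3).** For linear losses, our bound is optimal up to factors independent of $T$. The constant $2$ is the exact threshold, and the quantifiers over directions and prefixes are both needed.

| Method | Strongly convex | Exp-concave | Convex | Convex and gradual, $V_T=\Theta(T)$ |
|---|---|---|---|---|
| Wang et al. (2019); Yang et al. (2027) | $\log T$ | $d\log T$ | $\sqrt T$ | $\sqrt T$ |
| Zhang et al. (2022) | $\log V_T$ | $d\log V_T$ | $\sqrt T$ | $\sqrt T$ |
| Zhao et al. (2025); Yu and Zhao (2026) | $\log V_T$ | $d\log V_T$ | $\sqrt{V_T}$ | $\sqrt T$ |
| **Theorem 2** | $\log E_T$ | $d\log E_T$ | $\sqrt{E_T}$ | **independent of $T$** |

*Table 1: Regret guarantees of universal algorithms.*

**Technical contributions.** We use a Gaussian perturbed leader (Abernethy et al., 2014). In a random-playout strategy (Rakhlin et al., 2012), the perturbation stands for the remaining rounds, and shrinking it pays for each new gradient. Our main observation is that *correlation with any predictable feature replenishes the perturbation for free*. The learner only has to reweight its perturbed leaders, so its decision remains feasible on every convex domain. When correlation is insufficient, we buy extra covariance through a new online covering procedure for matrices.

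**Organization.** Section 2 gives the setup. Sections 3 and 4 develop the base learner and the universal algorithm. Section 5 gives lower bounds, Section 6 gives applications, Section 7 discusses related results and limitations, and Section 8 concludes. Proofs are in the appendices.

## 2. Problem Setup and Preliminaries

**Notations.** Norms are Euclidean, $\|v\|_A^2=v^\top Av$, and $v^{\otimes2}=vv^\top$. The symbol $\preceq$ is the semidefinite order, and $\lesssim$ hides absolute constants only. The Bregman divergence is $\mathcal D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. We fix a point $x_0\in\mathcal X$.

### 2.1 Assumptions

**Assumption 1 (Boundedness).** $\mathcal X$ has diameter at most $1$, and $\|\nabla f_t(x)\|\le1$ on $\mathcal X$.

**Assumption 2 (Smoothness).** Each $f_t$ is convex and $L$-smooth on $\mathbb R^d$.

Other diameter and gradient bounds follow by rescaling. We use smoothness only through the following inequality (Nesterov, 2018, Theorem 2.1.5):

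$$\|\nabla f_t(x)-\nabla f_t(y)\|^2\le2L\,\mathcal D_{f_t}(y,x),\qquad x,y\in\mathcal X. \tag{1}$$

Let $\alpha,\lambda\in(0,1]$. We call $f$ *$\lambda$-strongly convex* if $\mathcal D_f(y,x)\ge\frac\lambda2\|x-y\|^2$ on $\mathcal X$, and *$\alpha$-exp-concave* if $\mathcal D_f(y,x)\ge\frac\alpha2\langle\nabla f(x),x-y\rangle^2$ on $\mathcal X$. Concavity of $e^{-\beta f}$ implies the latter with $\alpha=\frac12\min\{\frac14,\beta\}$ (Hazan et al., 2007).

### 2.2 Gradual Sequences and Excess Variation

**Definition 1 (Gradual sequence).** Let $\varepsilon\in(0,1]$ and $Z\succeq0$. A sequence $a_1,\dots,a_T\in\mathbb R^d$, with $a_0=0$, is *$(\varepsilon,Z)$-gradual* if

$$\sum_{s=1}^t(a_s-a_{s-1})^{\otimes2}\preceq(2-\varepsilon)\sum_{s=1}^ta_s^{\otimes2}+Z\qquad\text{for all }t\le T. \tag{2}$$

The right side is uncentered, which makes (2) weaker than the corresponding condition on the variance. Every sequence is gradual for a large enough slack $Z$. The slack records the variation in excess of the threshold.

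**Definition 2 (Excess variation).** With $\Gamma_\varepsilon=\varepsilon^{-2}\log^2(3d)$, let

$$E_T(u)=\min\Big\{2+V_T+L^2,\ \ \inf_{\varepsilon,Z}\ \Gamma_\varepsilon\Big(\varepsilon\operatorname{tr}Z+d\log\frac{3d}\varepsilon+L^2\Gamma_\varepsilon\Big)\Big\}.$$

The infimum is over all pairs for which $\nabla f_1(u),\dots,\nabla f_T(u)$ is $(\varepsilon,Z)$-gradual.

Thus $E_T(u)$ depends on the losses and the comparator, and not on the learner's trajectory.

## 3. Base Learner: A Perturbed Leader That Earns Its Covariance

This section treats linear losses. In round $t$ the learner sees a feature $\phi_t\in\mathbb R^k$, plays $y_t\in\mathcal X$, and receives $g_t$, where $\|\phi_t\|,\|g_t\|\le1$. Set $g_0=0$, $n=\max\{d,k\}$, $\ell=\log(3n)$ and $\kappa=500$. Define

$$G_t=\sum_{s\le t}g_s,\qquad S_t=\sum_{s\le t}g_s^{\otimes2},\qquad C_t=\sum_{s\le t}g_s\phi_s^\top,\qquad F_t=I+\sum_{s\le t}\phi_s^{\otimes2},$$

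$$M_t=\big(\kappa\log(3nF_t)\big)^{-1},\qquad P_t=C_tM_tC_t^\top,\qquad m_t=C_{t-1}M_{t-1}\phi_t .$$

The logarithm in $M_t$ is the matrix logarithm.

### 3.1 Exchanging Covariance for Stability

Write $\Phi_h(G,Q)=\mathbb E\,h(\xi)$ for $\xi\sim\mathcal N(G,Q)$. Moving the mean by $g$ normally costs a second-order term. The next lemma cancels that term by withdrawing $4gg^\top$ from the covariance. At the same time, it deposits $gm^\top+mg^\top$.

**Lemma 1 (Exchange).** Let $h$ be convex and Lipschitz, with $1$-Lipschitz gradient. Suppose that $Q\succ0$, $\|g\|\le1$, and $\|g\|_{Q^{-1}},\|m\|_{Q^{-1}}\le\rho\le\frac1{10}$. Then $Q'=Q+gm^\top+mg^\top-4gg^\top$ is positive definite, and

$$\Phi_h(G+g,Q')\le\Phi_h(G,Q)+\mathbb E\big[(1+\zeta)\langle g,\nabla h(\xi)\rangle\big]+e^{-1/(108\rho^2)},$$

where $\xi\sim\mathcal N(G,Q)$ and $\zeta=m^\top Q^{-1}(\xi-G)$.

The weight $1+\zeta$ does not depend on $g$. It has mean one and is rarely negative. After clipping, the first-order term can therefore be realized by a convex combination of feasible points.

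### 3.2 Covering the Deficit

With $m=m_t$, the deposits finance the covariance $P_t$, while the withdrawals are proportional to $S_t$. Define the *deficit*

$$B_t=\kappa\ell I+2\kappa S_t-\tfrac12P_t .$$

A *cover* is a sequence $0\preceq K_0\preceq K_1\preceq\cdots$ with $K_t\succeq B_t$, where $K_t$ is computed at the end of round $t$. Given a cover, set

$$Q_t=P_t+K_t-5S_t,\qquad\text{so that}\qquad Q_t\succeq\tfrac12P_t+\kappa(\ell I+S_t). \tag{3}$$

The learner will pay for the trace of the cover. To keep it small, start from $K=I$. At each time $t\ge0$, as long as some unit vector $v$ has $v^\top Kv<v^\top B_tv$, update

$$a=K^{1/2}v,\qquad K\leftarrow K+aa^\top+\frac{\|a\|^2}dI. \tag{4}$$

Let $K_t$ be the resulting matrix.

**Lemma 2 (Online covering).** Procedure (4) terminates at each time and produces a cover. If $Y\succeq B_t$ for all $0\le t\le T$, then $\operatorname{tr}K_T\lesssim\log^2(3d)\operatorname{tr}Y$.

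This is a matrix analogue of multiplicative updates for online covering (Buchbinder and Naor, 2009). Elad et al. (2016) study a different semidefinite version.

### 3.3 Overall Algorithm and Regret Guarantee

The learner uses continuous regularizers $0\le\psi_0\le\psi_1\le\cdots$ on $\mathcal X$. Each $\psi_t$ is known at the end of round $t$ and is $\sigma_t$-strongly convex, where $1\le\sigma_0\le\sigma_1\le\cdots$. Let

$$\pi_t(z)=\arg\min_{x\in\mathcal X}\{\langle z,x\rangle+\psi_t(x)\}.$$

Write $\bar\zeta$ for $\zeta$ clipped to $[-1,1]$.

> **Algorithm 1: Base learner**
>
> **Input:** regularizers, a cover, and a switching time $\tau\in\{0,1,\dots,\infty\}$ that is recognized by the end of round $\tau$.
>
> **Phase I ($t\le\tau$).** For $\omega\sim\mathcal N(0,I_k)$, let $\xi=G_{t-1}+C_{t-1}M_{t-1}^{1/2}\omega$ and $\zeta=\langle M_{t-1}^{1/2}\phi_t,\omega\rangle$. Play
> $$y_t=\mathbb E\big[(1+\bar\zeta)\,\pi_{t-1}(\xi+(1+\zeta)g_{t-1})\big].$$
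>
> **Phase II ($t>\tau$).** For $\xi\sim\mathcal N(G_{t-1},Q_{t-1})$, let $\zeta=m_t^\top Q_{t-1}^{-1}(\xi-G_{t-1})$. Play
> $$y_t=\mathbb E\big[(1+\bar\zeta)\,\pi_{t-1}(\xi)\big].$$

Since $1+\bar\zeta\ge0$ and $\mathbb E\bar\zeta=0$, we have $y_t\in\mathcal X$. Phase II is the main mechanism. Phase I collects deposits while paying the ordinary optimistic cost, which will let us retain the dimension-free $V_T$ bound.

**Lemma 3 (Base regret).** Let $\gamma_\tau=\operatorname{tr}K_\tau$, and let $\gamma_t=\operatorname{tr}(K_t-K_{t-1})$ for $t>\tau$. For all $T$ and $u\in\mathcal X$,

$$\sum_{t=1}^T\langle g_t,y_t-u\rangle\le\psi_T(u)+\sum_{t=1}^{\min\{T,\tau\}}\frac{\|g_t-g_{t-1}\|^2}{\sigma_{t-1}}+\sum_{t=\tau}^T\frac{\gamma_t}{2\sigma_t}+1 .$$

**Theorem 1 (Weak prediction suffices).** Run Algorithm 1 with $\tau=0$, the cover (4), and $\psi_t(x)=\frac12\sqrt{\operatorname{tr}K_t}\,\|x-x_0\|^2$. Let $R_T=\max_{u\in\mathcal X}\sum_{t\le T}\langle g_t,y_t-u\rangle$.

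**(a)** Suppose that some $\Theta\in\mathbb R^{d\times k}$, $\delta\in(0,1]$ and $Z\succeq0$ satisfy

$$\sum_{s\le t}(g_s-\Theta\phi_s)^{\otimes2}\preceq(1-\delta)S_t+Z \tag{5}$$

for all $t\le T$. Then

$$R_T\lesssim\log(3d)\sqrt{\frac{\operatorname{tr}Z}\delta+\Big(d+\frac{\|\Theta\|_F^2}{\delta^2}\Big)\log\frac{3n}\delta}.$$

**(b)** Let $\Lambda=4\kappa^2\log(3n(1+T))$ and $z\ge0$. Suppose that $\|C_t^\top v\|^2\ge\Lambda(v^\top S_tv-z)$ for all unit vectors $v$ and all $t\le T$. Then $R_T\lesssim\log(3d)\sqrt{d(z+\ell)}$.

The algorithm knows none of $T,\Theta,\delta,Z,z$.

**Remark 1.** For martingale differences, $\mathbb E\|C_t^\top v\|^2\le\mathbb E\,v^\top S_tv$. Part (b) is therefore an inverse theorem. If the regret is large, then on some prefix there is a high-energy direction in which the gradients correlate with the features no more than noise would, up to the factor $\Lambda$.

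## 4. Universal Regret with Excess Variation

### 4.1 From Observed Gradients to the Comparator

From now on, take $\phi_t=g_{t-1}$, so that $n=d$. Let $\Delta_t=\sum_{s\le t}(g_s-g_{s-1})^{\otimes2}$, and define

$$\tau_0=\inf\{t:\operatorname{tr}\Delta_t\ge d\ell\},\qquad N_t=4+\operatorname{tr}\Delta_{\min\{t,\tau_0\}}+\mathbf 1\{t\ge\tau_0\}\operatorname{tr}K_t .$$

The learner never sees $\nabla f_t(u)$, so we need a bound on $N_T$ that tolerates perturbations.

**Lemma 4 (Robustness).** There are a rule for computing a cover and an absolute constant $c_1\ge1$ with the following property. For any sequence $a_1,\dots,a_T$, with $a_0=0$ and $H=\sum_{t\le T}\|g_t-a_t\|^2$,

$$N_T\le c_1\Big(1+\sum_{t\le T}\|a_t-a_{t-1}\|^2+H\Big).$$

If this sequence is $(\varepsilon,Z)$-gradual, then also

$$N_T\le c_1\Gamma_\varepsilon\Big(\varepsilon\operatorname{tr}Z+d\log\frac{3d}\varepsilon+H\Big).$$

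By (1), the term $H$ can be absorbed by the negative Bregman divergence left over from linearizing the regret. This cancellation is due to Yan et al. (2024) and Zhao et al. (2025).

### 4.2 Overall Algorithm and Regret Guarantee

Each base learner runs Algorithm 1 with the cover of Lemma 4 and with $\tau=\max\{\tau_0,t_0\}$. It computes all statistics from its own inputs. Let $\mathcal N_j$ be a $2^{-j}$-net of $\mathcal X$ of size at most $(1+2^{j+1})^d$. Below, $i\ge2$ and $j\ge1$ are integers, and the associated rate is $\eta=2^{-i}$.

| Base learner | Regularizer $\psi_t(x)$ | $t_0$ | Prior $p$ |
|---|---|---|---|
| Convex, indexed by $0$ | $\frac12\sqrt{N_t}\,\lVert x-x_0\rVert^2$ | $0$ | none |
| Strongly convex, $(i,j)$ | $\frac12\lVert x-x_0\rVert^2+\frac\eta2\sum_{s=1}^t\lVert x-x_s\rVert^2$ | $4^j/\eta$ | $2^{-i-j}$ |
| Exp-concave, $(i,j,z)$ with $z\in\mathcal N_j$ | $\frac124^j\lVert x-z\rVert^2$ | $0$ | $2^{-i-j}/\lvert\mathcal N_j\rvert$ |

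We index the learners in the last two rows by $e$. Their priors sum to one.

> **Algorithm 2: Universal learner**
>
> Set $W_{0,e}=p_e$. In each round $t$:
>
> 1. Collect the base decisions and play
> $$x_t=\frac{y_{t,0}+\sum_e\eta_eW_{t-1,e}\,y_{t,e}}{1+\sum_e\eta_eW_{t-1,e}}.$$
> 2. Observe $g_t=\nabla f_t(x_t)$. Set $r_{t,e}=\langle g_t,x_t-y_{t,e}\rangle$ and $W_{t,e}=W_{t-1,e}(1+\eta_er_{t,e})$.
> 3. Send $g_t$ to learner $0$, and send $\frac12(1-4\eta_er_{t,e})g_t$ to each learner $e$.

All inputs have norm at most one. The series converge because $\sum_eW_{t,e}\le(5/4)^t$.

The aggregation combines the tilted weights of MetaGrad (van Erven and Koolen, 2016) with a benchmark of fixed weight (Sani et al., 2014). Asgari (2026) also pairs a curvature-adaptive learner with a separate convex learner.

**Theorem 2 (Main result).** Under Assumptions 1 and 2, for every $T$ and every $u\in\mathcal X$, Algorithm 2 satisfies

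$$\mathrm{Reg}_T(u)\lesssim\begin{cases}\dfrac1\lambda\log E_T(u)&\text{for }\lambda\text{-strongly convex losses},\\[2mm]\dfrac d\alpha\log E_T(u)&\text{for }\alpha\text{-exp-concave losses},\\[2mm]\sqrt{E_T(u)}&\text{for convex losses}.\end{cases}$$

It uses one gradient per round and knows none of $T,L,\alpha,\lambda,\varepsilon,Z$.

Since $E_T(u)\le2+V_T+L^2$, this implies the three gradient-variation bounds, with no hidden $\log\log T$ factor. If the gradients at $u$ are $(\varepsilon,Z)$-gradual, it gives

$$\mathrm{Reg}_T(u)\lesssim\log(3d)\left(\sqrt{\frac{\operatorname{tr}Z}\varepsilon}+\frac{\sqrt{d\log(3d/\varepsilon)}}\varepsilon\right)+\frac{L\log^2(3d)}{\varepsilon^2}. \tag{6}$$

## 5. Lower Bounds

The following bounds hold in expectation for every algorithm, even a randomized one that observes the full losses and knows all parameters.

**Theorem 3.** Let $\mathcal X$ be a cube of diameter one, and consider linear losses with $\|g_t\|\le1$.

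**(a)** For all $d\ge1$, $\varepsilon\in(0,1]$, $z\ge0$ and all sufficiently large $T$, some $(\varepsilon,Z)$-gradual sequence with $\operatorname{tr}Z\le z$ forces regret $\Omega(\sqrt{z/\varepsilon}+\sqrt d/\varepsilon)$.

**(b)** With $Z=0$ and $d\le2$, each of the following relaxations of (2) permits regret $\Omega(\sqrt T)$:

1. taking $\varepsilon=0$;
2. taking $\varepsilon=1$, but comparing only the traces of the two sides;
3. taking $\varepsilon=1$, but requiring the inequality only at $t=T$.

Thus, for linear losses, (6) is optimal within a factor $O(\log(3d)\sqrt{\log(3d/\varepsilon)})$.

## 6. Implications and Applications

### 6.1 Losses That Persist

**Corollary 1.** Under Assumptions 1 and 2, suppose that the adversary keeps each loss for at least three consecutive rounds, with unannounced changes. Then Algorithm 2 satisfies, for all $T$ and $u$,

$$\mathrm{Reg}_T(u)\lesssim\sqrt d\,\log^{3/2}(3d)+L\log^2(3d).$$

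Such a sequence can have $V_T=\Theta(T)$.

### 6.2 Missing Frequencies and Sliding Windows

**Corollary 2.** Consider linear losses. Suppose that, for a known frequency $\vartheta$ and a known $A\ge1$, we have $\|\sum_{s\le t}e^{\mathrm i\vartheta s}g_s\|\le A$ for all $t$. With suitable features, the learner of Theorem 1 has

$$R_T\lesssim A\log(3d)\sqrt{d\log(3dT)}.$$

In particular, this holds with $A=2$ when $g_t=\frac1w\sum_{j=0}^{w-1}a_{t-j}$ for a known $w\ge2$. Here the $a_s$ are arbitrary vectors in the unit ball, with $a_s=0$ for $s\le0$.

For such moving averages, gradient variation guarantees only $O(1+\sqrt T/w)$. The case $w=2$ is alternating regret, whose minimax rates for experts and for bounded convex losses are the subject of Tao and Zheng (2026) and M. Zhang (2026).

## 7. Discussions

**Comparison with learning from hints.** Optimistic algorithms pay for the total squared prediction error (Rakhlin and Sridharan, 2013). The closest precedents for paying less are the following.

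- Dekel et al. (2017) obtain logarithmic regret on strongly convex domains when every hint is correlated with the loss. They also show that $\Omega(\sqrt T)$ persists on polytopes.
- Bhaskara et al. (2020) allow bad hints on such domains, at a cost proportional to the square root of their number.
- Cutkosky (2019) lets good and bad hints offset each other, in the unconstrained setting.

These works measure correlation by a scalar. Theorem 3(b) shows that the scalar version of (2) fails on a square, whereas its matrix version works on every convex domain.

**Comparison with optimistic gradient descent.** The improvement cannot come from a sharper analysis of that algorithm with a tuned step size. On $[0,1]$, take $4T/5$ gradients equal to $+1$, followed by $T/5$ that alternate $-1,+1$. This sequence is $(1,0)$-gradual. Started at $1/2$ with fixed step $\eta$, optimistic gradient descent pays $\Omega(\min\{T,1/\eta\})$ in the first part. If it has reached zero, it then pays $\min\{2\eta,1\}$ per pair. Its regret is therefore $\Omega(\sqrt T)$ for every $\eta$.

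**Limitations.** Our results concern achievable regret rather than running time. Algorithm 1 uses exact Gaussian expectations, and Algorithm 2 uses countably many base learners, including nets exponential in $d$. We do not show that the term involving $L$ in (6) is optimal. We also do not obtain the stability property for games, or the weaker smoothness assumption, of Yu and Zhao (2026).

## 8. Conclusion

Gradient variation measures how much the losses change, while its ratio to the gradient energy measures how slowly they change. We showed that the ratio determines a sharp transition between bounded and $\sqrt T$ regret, and that one algorithm can exploit it together with unknown curvature. An efficient version for exp-concave losses and an extension to bandit feedback remain open.

## Appendix A. Omitted Proofs for Section 3

We use the convention $e^{-1/0}=0$. If $\zeta\sim\mathcal N(0,v)$ with $0<v\le1/3$, then $x_+\le e^{x-1}$ and $\mathbb Ee^{\zeta^2/(4v)}=\sqrt2$ give

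$$\mathbb E(|\zeta|-1)_+\le\mathbb E(\zeta^2-1)_+\le\frac{4\sqrt2\,v}{e}\,e^{-1/(4v)}\le e^{-1/(4v)}. \tag{7}$$

### A.1 Proof of Lemma 1

For $s\in[0,1]$, let

$$Q_s=Q+s(gm^\top+mg^\top)-4s^2gg^\top,\qquad a_s=m-4sg .$$

Then $\frac{d}{ds}Q_s=ga_s^\top+a_sg^\top$ and $Q_s\succeq(1-6\rho^2)Q\succeq0.94\,Q$. Hence

$$v_s:=\|a_s\|_{Q_s^{-1}}^2\le25\rho^2/0.94\le27\rho^2<1/3 .$$

Let $p_s$ be the density of $\mathcal N(G+sg,Q_s)$, and let $\zeta_s(z)=a_s^\top Q_s^{-1}(z-G-sg)$. Write $\partial_a$ for the derivative in $z$ along $a$. The heat equation gives

$$\frac{dp_s}{ds}=-\partial_g(1-\partial_{a_s})p_s,\qquad\frac{d^2p_s}{ds^2}=\partial_g^2\big[(1-\partial_{a_s})^2-4\big]p_s .$$

Direct differentiation gives

$$(1-\partial_{a_s})p_s=(1+\zeta_s)p_s,\qquad(1-\partial_{a_s})^2p_s=\big((1+\zeta_s)^2-v_s\big)p_s .$$

Put $\varphi(s)=\int hp_s$. Since $h$ grows at most linearly, we may differentiate under the integral and integrate by parts. This yields $\varphi'(0)=\mathbb E[(1+\zeta)\langle g,\nabla h(\xi)\rangle]$ and

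$$\varphi''(s)=\int(\partial_g^2h)\,\big[(1+\zeta_s)^2-v_s-4\big]\,p_s .$$

The weak derivative $\partial_g^2h$ takes values in $[0,1]$, and $(1+\zeta_s)^2-4\le2(\zeta_s^2-1)$. Under $p_s$, the variable $\zeta_s$ is $\mathcal N(0,v_s)$. So (7) gives $\varphi''(s)\le2e^{-1/(108\rho^2)}$. Taylor's formula on $[0,1]$ finishes the proof. ∎

### A.2 Proof of Lemma 2

An update raises the trace by $2\|a\|^2$ and the least eigenvalue by at least $\|a\|^2/d\ge1/d$. Hence the loop terminates, and throughout

$$K\succeq\frac{\operatorname{tr}K}{2d}I .$$

Let $y=\operatorname{tr}Y$. Since $Y\succeq B_0\succeq I$, we have $y\ge d$. Every update up to time $T$ satisfies $\|a\|^2=v^\top Kv\le\|v\|_Y^2\le y$.

If the trace never reaches $y$, we are done. Otherwise let $K^\circ$ be the first iterate whose trace is at least $y$. Then $\operatorname{tr}K^\circ\le3y$ and $K^\circ\succeq\frac y{2d}I$.

Consider an update from a matrix $K$ with $z=\operatorname{tr}K\ge y$. Put $b_\mu=(K+\mu I)^{-1}a$. Then

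$$v=K^{-1/2}a=\frac1\pi\int_0^\infty\mu^{-1/2}b_\mu\,d\mu .$$

Since $Y\preceq zI$ and $\frac z{2d}I\preceq K\preceq zI$,

$$\|b_\mu\|_Y\le\min\{\sqrt{2d},\,z/\mu\},\qquad\|v\|_Y\ge\|a\|\ge\sqrt{z/(2d)}.$$

The ranges $\mu<z/(32d^2)$ and $\mu>16dz$ therefore each contribute at most $\frac1{2\pi}\sqrt{z/d}\le\frac14\|v\|_Y$ in the $Y$-norm. The endpoints of the remaining range have ratio $(8d)^3$. Cauchy–Schwarz on that range gives

$$\|v\|_Y^2\le\frac{12}{\pi^2}\log(8d)\int_0^\infty\|b_\mu\|_Y^2\,d\mu .$$

Next, $a^\top K^{-1}a=1$. The integral formula for the logarithm and the Sherman–Morrison formula give

$$\log(K+aa^\top)-\log K=\int_0^\infty\frac{b_\mu b_\mu^\top}{1+a^\top(K+\mu I)^{-1}a}\,d\mu\succeq\frac12\int_0^\infty b_\mu b_\mu^\top\,d\mu .$$

Adding a positive multiple of $I$ only increases the logarithm. So the trace increment $2\|a\|^2$ is at most $5\log(8d)$ times the increment of $\operatorname{tr}(Y\log K)$.

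Sum over the updates from $K^\circ$ to $K_T$. With $r=\operatorname{tr}K_T/y$, we obtain

$$r\le3+5\log(8d)\log(2dr).$$

Since $\log r\le\sqrt r$, it follows that $r\lesssim\log^2(3d)$. ∎

### A.3 Proof of Lemma 3

Let $h_t(z)=-\min_{x\in\mathcal X}\{\langle z,x\rangle+\psi_t(x)\}$. This function is convex and Lipschitz, its gradient $-\pi_t$ is $1/\sigma_t$-Lipschitz, and $h_t\le h_{t-1}$. Adding an independent Gaussian shows that, for $Q,U\succeq0$,

$$\Phi_{h_t}(G,Q)\le\Phi_{h_t}(G,Q+U)\le\Phi_{h_t}(G,Q)+\frac{\operatorname{tr}U}{2\sigma_t}. \tag{8}$$

The logarithm is operator monotone, so $M_t\preceq M_{t-1}$ and $P_t\preceq C_tM_{t-1}C_t^\top$.

**Summable errors.** Define

$$\nu_t=\phi_t^\top[\log(3nF_{t-1})]^{-1}\phi_t,\qquad\nu_t'=g_t^\top[\log(3n(I+S_{t-1}))]^{-1}g_t .$$

Both lie in $[0,1]$. The function $\chi(x)=e^{-2/x}$ is convex on $[0,1]$ and vanishes at zero. Jensen's inequality in an eigenbasis of $F_{t-1}$, followed by Sherman–Morrison, gives

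$$\chi(\nu_t)\le\frac{\phi_t^\top F_{t-1}^{-2}\phi_t}{9n^2}\le\frac2{9n^2}\big(\operatorname{tr}F_{t-1}^{-1}-\operatorname{tr}F_t^{-1}\big).$$

Thus $\sum_t\chi(\nu_t)\le2/9$, and the same holds for $\nu'_t$. With $\chi_t=\chi(\max\{\nu_t,\nu'_t\})$, we get $2\sum_t\chi_t\le1$.

**Clipping.** Put $\rho_t^2=2\max\{\nu_t,\nu_t'\}/\kappa\le1/250$. Then $e^{-1/(108\rho_t^2)}\le\chi_t$.

In Phase I, $\operatorname{Var}\zeta=\nu_t/\kappa\le\rho_t^2$. In Phase II, (3) gives $Q_{t-1}\succeq\frac12C_{t-1}M_{t-1}C_{t-1}^\top$ and $Q_{t-1}\succeq\kappa\log(3n(I+S_{t-1}))$. Hence

$$\operatorname{Var}\zeta=\|m_t\|^2_{Q_{t-1}^{-1}}\le2\phi_t^\top M_{t-1}\phi_t\le\rho_t^2,\qquad\|g_t\|^2_{Q_{t-1}^{-1}}\le\rho_t^2. \tag{9}$$

Since $\mathbb E(\zeta-\bar\zeta)=0$, every $\mathcal X$-valued random vector $X$ satisfies, in either phase,

$$\big|\mathbb E[(\zeta-\bar\zeta)\langle g_t,X\rangle]\big|=\big|\mathbb E[(\zeta-\bar\zeta)\langle g_t,X-x_0\rangle]\big|\le\mathbb E(|\zeta|-1)_+\le\chi_t. \tag{10}$$

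**Phase I.** Write $h=h_{t-1}$, $w=1+\zeta$ and $z=\xi+wg_{t-1}$. Smoothness and convexity at $z$ give

$$h(\xi+wg_t)\le h(\xi)+w\langle g_t,\nabla h(z)\rangle+\frac{w^2\|g_t-g_{t-1}\|^2}{2\sigma_{t-1}}.$$

Here $\xi+wg_t=G_t+C_tM_{t-1}^{1/2}\omega$ and $\mathbb Ew^2\le2$. Taking expectations and applying (8) and (10),

$$\langle g_t,y_t\rangle+\Phi_{h_t}(G_t,P_t)\le\Phi_{h_{t-1}}(G_{t-1},P_{t-1})+\frac{\|g_t-g_{t-1}\|^2}{\sigma_{t-1}}+\chi_t .$$

**The switch.** Since $Q_\tau\preceq P_\tau+K_\tau$, inequality (8) gives

$$\Phi_{h_\tau}(G_\tau,Q_\tau)\le\Phi_{h_\tau}(G_\tau,P_\tau)+\frac{\gamma_\tau}{2\sigma_\tau}.$$

**Phase II.** Expanding $C_tM_{t-1}C_t^\top$ and using $\phi_t^\top M_{t-1}\phi_t\le1$ shows that

$$Q_t\preceq\big(Q_{t-1}+g_tm_t^\top+m_tg_t^\top-4g_tg_t^\top\big)+(K_t-K_{t-1}).$$

By (9), Lemma 1 applies with $h=h_{t-1}$ and $\rho=\rho_t$. Together with (8) and (10), it gives

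$$\langle g_t,y_t\rangle+\Phi_{h_t}(G_t,Q_t)\le\Phi_{h_{t-1}}(G_{t-1},Q_{t-1})+\frac{\gamma_t}{2\sigma_t}+2\chi_t .$$

**Summation.** The potential starts at $h_0(0)\le0$. By Jensen's inequality, its final value is at least $h_T(G_T)\ge-\langle G_T,u\rangle-\psi_T(u)$. Summing the displayed inequalities proves the lemma. ∎

### A.4 Proof of Theorem 1

We have $\sum_{t=0}^T\gamma_t/(2\sqrt{\operatorname{tr}K_t})\le\sqrt{\operatorname{tr}K_T}$. Lemmas 2 and 3 therefore give $R_T\lesssim\log(3d)\sqrt{\operatorname{tr}Y}$ whenever $Y\succeq B_t$ for all $0\le t\le T$. It remains to find $Y$.

**(a)** Expanding (5) gives

$$C_t\Theta^\top+\Theta C_t^\top\succeq\delta S_t+\Theta(F_t-I)\Theta^\top-Z .$$

Let $\theta=4\kappa/\delta$. Completing a square gives

$$P_t\succeq\theta(C_t\Theta^\top+\Theta C_t^\top)-\theta^2\Theta M_t^{-1}\Theta^\top .$$

For $b\ge1$ we have $\log x\le(x-1)/b+\log b$. With $b=\theta\kappa$, this yields

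$$\theta^2M_t^{-1}\preceq\theta(F_t-I)+\theta^2\kappa\log(3n\theta\kappa)I .$$

When these three inequalities are combined, the terms in $F_t$ cancel. We obtain $P_t\succeq4\kappa S_t-\theta Z-\theta^2\kappa\log(3n\theta\kappa)\Theta\Theta^\top$, and hence

$$B_t\preceq\kappa\ell I+\frac{2\kappa}\delta Z+\frac{8\kappa^3}{\delta^2}\log\Big(\frac{12n\kappa^2}\delta\Big)\Theta\Theta^\top. \tag{11}$$

Take $Y$ to be the right side. Note that (11) at time $t$ uses (5) only at that time.

**(b)** Since $F_t\preceq(1+T)I$, we have $M_t\succeq(4\kappa/\Lambda)I$. The hypothesis gives $P_t\succeq4\kappa(S_t-zI)$. Take $Y=\kappa(\ell+2z)I$. ∎

## Appendix B. Omitted Proofs for Section 4

### B.1 Proof of Lemma 4

**Gradual sequences are weakly predictable.** Suppose that $\Delta_t\preceq(2-\varepsilon)S_t+Z$ at some time $t$, and let $\beta=\varepsilon/2$. Then

$$\sum_{s\le t}(g_s-\beta g_{s-1})^{\otimes2}=\beta\Delta_t+(1-\beta)^2S_t+\beta(1-\beta)g_t^{\otimes2}\preceq(1-\beta^2)S_t+\beta(Z+I).$$

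Apply (11) with $\Theta=\beta I$, $\delta=\beta^2$ and slack $\beta(Z+I)$. For an absolute constant $c_0$,

$$B_t\preceq c_0\Big(\frac Z\varepsilon+\frac{\log(3d/\varepsilon)}{\varepsilon^2}I\Big). \tag{12}$$

**The cover.** Let $K^{(1)}_t$ be produced by (4). Taking $\varepsilon=1$ and $Z=\Delta_t$ in (12) shows that $K_t^{(2)}=c_0(\Delta_t+\ell I)$ is also a cover.

At each time, select whichever of the two has smaller trace. Let $K_t$ be the sum of the most recently selected value of each, counting zero for a cover not yet selected. This sequence is nondecreasing and dominates $B_t$. Since both traces are nondecreasing,

$$\operatorname{tr}K_t\le2\min\{\operatorname{tr}K_t^{(1)},\operatorname{tr}K_t^{(2)}\}.$$

**First bound.** If $T\ge\tau_0$, then $d\ell\le\operatorname{tr}\Delta_T$, so $\operatorname{tr}K_T\le4c_0\operatorname{tr}\Delta_T$. In every case, $N_T\lesssim1+\operatorname{tr}\Delta_T$. Finally, $\operatorname{tr}\Delta_T\le2\sum_t\|a_t-a_{t-1}\|^2+8H$.

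**Second bound.** Let $U=\sum_{t\le T}(g_t-a_t)^{\otimes2}$, so that $\operatorname{tr}U=H$. Let $\Delta_t^a$ and $S_t^a$ be the matrices associated with the sequence $a$. For every $v$, Minkowski's inequality gives

$$\|v\|_{\Delta_t}\le\|v\|_{\Delta_t^a}+2\|v\|_U,\qquad\|v\|_{S_t^a}\le\|v\|_{S_t}+\|v\|_U .$$

Combining these with (2),

$$\|v\|_{\Delta_t}\le\|v\|_{(2-\varepsilon)S_t+Z}+(2+\sqrt2)\|v\|_U .$$

Square this, using $(p+q)^2\le(1+\varepsilon/4)p^2+(1+4/\varepsilon)q^2$. It follows that $g_1,\dots,g_T$ is $(\varepsilon/2,\,2Z+60U/\varepsilon)$-gradual. By (12) and Lemma 2,

$$\operatorname{tr}K_T^{(1)}\lesssim\Gamma_\varepsilon\big(\varepsilon\operatorname{tr}Z+d\log(3d/\varepsilon)+H\big).$$

The claim follows because $N_T\le8+d\ell+2\operatorname{tr}K_T^{(1)}$. ∎

### B.2 Proof of Theorem 2

Fix $T$ and $u$. Let $(A,\Gamma)$ be either

$$(2+V_T,\ 1)\qquad\text{or}\qquad\big(\Gamma_\varepsilon(\varepsilon\operatorname{tr}Z+d\log(3d/\varepsilon)),\ \Gamma_\varepsilon\big),$$

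where $(\varepsilon,Z)$ is admissible in Definition 2. It suffices to prove the bounds with $E=A+L^2\Gamma^2$ in place of $E_T(u)$. Note that $E\ge\max\{A,\Gamma,L\Gamma\}$ and $E>1.3$.

**Regret decomposition.** Let $q_t=\langle g_t,x_t-u\rangle$, $g_t^*=\nabla f_t(u)$ and $\mathcal D=\sum_t\mathcal D_{f_t}(u,x_t)$. By the definition of $\mathcal D$ and by (1),

$$\mathrm{Reg}_T(u)=\sum_tq_t-\mathcal D,\qquad\sum_t\|g_t-g_t^*\|^2\le2L\mathcal D .$$

For either reference sequence $g_t^*$ or $g_t^*/2$, Lemma 4 reads

$$N_T\le c_1(A+\Gamma H). \tag{13}$$

**Base regret analysis.** For learner $0$ and $t\le\tau_0$, we have $\sigma_{t-1}^2=4+\operatorname{tr}\Delta_{t-1}\ge\operatorname{tr}\Delta_t$. The four terms in Lemma 3 are then at most $\frac12$, $2$, $1$ and $\frac12$ times $\sqrt{N_T}$. By (13) and AM–GM,

$$\sum_t\langle g_t,y_{t,0}-u\rangle\le4\sqrt{c_1(A+2L\Gamma\mathcal D)}\le4\sqrt{c_1A}+8c_1L\Gamma+\mathcal D. \tag{14}$$

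Let $j\ge1$ be the least integer with $4^j\ge4c_1E$. Consider any learner $e$ with this index $j$. Drop the subscript $e$, and write $\tilde g_t$ for its inputs. Since $\eta\le1/4$,

$$H=\sum_t\|\tilde g_t-g_t^*/2\|^2\le L\mathcal D+2\eta\sum_tr_t^2 .$$

For both types of learner, $\sigma_{t_0}\ge4^j$. In Lemma 3, the Phase I terms with $t>t_0$ and all the cover terms together are at most $N_T/\sigma_{t_0}$. By (13), $2N_T/4^j\le\frac12+\frac12\mathcal D+\eta\sum_tr_t^2$. Hence

$$2\sum_t\langle\tilde g_t,y_t-u\rangle\le2\psi_T(u)+\sum_{t=1}^{t_0}\frac8{\sigma_{t-1}}+3+\frac{\mathcal D}2+\eta\sum_tr_t^2. \tag{15}$$

**Meta regret analysis.** The definition of $x_t$ gives

$$\langle g_t,x_t-y_{t,0}\rangle+\sum_e(W_{t,e}-W_{t-1,e})=0 .$$

Sum over $t$ and add (14). For an absolute constant $c_2$,

$$\mathrm{Reg}_T(u)+\sum_eW_{T,e}\le1+4\sqrt{c_1A}+8c_1L\Gamma\le c_2\sqrt E. \tag{16}$$

This proves the convex bound.

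For the other two bounds, we may assume $\mathrm{Reg}_T(u)\ge0$. Then $W_{T,e}\le c_2\sqrt E$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/4$,

$$\sum_tr_t\le\frac1\eta\log\frac{c_2\sqrt E}p+\eta\sum_tr_t^2. \tag{17}$$

**Overall regret analysis.** We have $2\langle\tilde g_t,y_t-u\rangle=(1-4\eta r_t)(q_t-r_t)$. Together with $4r_tq_t\le2r_t^2+2q_t^2$, this gives

$$q_t\le r_t+2\langle\tilde g_t,y_t-u\rangle+2\eta q_t^2-2\eta r_t^2 .$$

Sum over $t$ and insert (15) and (17). The terms in $r_t^2$ cancel, leaving

$$\mathrm{Reg}_T(u)\le\frac1\eta\log\frac{c_2\sqrt E}p+\sum_{t=1}^{t_0}\frac8{\sigma_{t-1}}+3+\Big[2\psi_T(u)+2\eta\sum_tq_t^2-\frac{\mathcal D}2\Big]. \tag{18}$$

Let $\mu$ be $\lambda$ or $\alpha$, according to the case. If $1/\mu>\sqrt E$, then (16) already gives regret $O(1/\mu)$. Otherwise choose $\eta=2^{-i}\in(\mu/32,\mu/16]$. Then $i,j\lesssim\log E$.

*Strongly convex losses.* Use learner $(i,j)$, and put $X=\sum_t\|x_t-u\|^2$. The bracket in (18) is at most $1+3\eta X-\frac\lambda4X\le1$. Since $\sigma_t=1+\eta t$,

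$$\sum_{t=1}^{t_0}\frac8{\sigma_{t-1}}\le8+\frac8\eta\log(1+4^j).$$

Also $\log(1/p)\le i+j$. Thus $\mathrm{Reg}_T(u)\lesssim\frac1\lambda\log E$.

*Exp-concave losses.* Use a learner $(i,j,z)$ with $\|z-u\|\le2^{-j}$. The bracket is at most $1+(2\eta-\frac\alpha4)\sum_tq_t^2\le1$. Here $t_0=0$ and $\log(1/p)\lesssim i+dj$. Thus $\mathrm{Reg}_T(u)\lesssim\frac d\alpha\log E$. ∎

## Appendix C. Omitted Proofs for Section 5

We first work on $[-1,1]$. A *noise block* of size $n$ is the sequence $(s_1,0,s_2,0,\dots,s_n,0)$, where the $s_i$ are independent uniform signs. Every learner has expected loss zero on it. Its sum $\Sigma$ satisfies $\mathbb E|\Sigma|\ge\sqrt{n/2}$ by Khintchine's inequality. After $i$ signs, the squared increments total at most $2i$, and the squares total $i$. All constructions below can be padded with leading zeros.

**Proof of Theorem 3(a).** Consider three scalar sequences.

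1. A noise block with $n=\lfloor z/(d\varepsilon)\rfloor$ is $(\varepsilon,z/d)$-gradual. It forces regret $\sqrt{n/2}$.
2. The sequence $(s_1,s_1,0)$ is $(1,0)$-gradual. It forces regret $1$.
3. Let $n=\lceil1/(8\varepsilon^2)\rceil$ and $b=\lceil2+\varepsilon n\rceil$. Take $b$ ones, a zero, and a noise block of size $n$. This sequence is $(\varepsilon,0)$-gradual, because $2+2i\le(2-\varepsilon)(b+i)$ for $0\le i\le n$.

On the third sequence, the learner's expected loss is at least $-b$. By symmetry and convexity, $\mathbb E|b+\Sigma|\ge\mathbb E|\Sigma|$. The expected regret is therefore at least

$$\sqrt{n/2}-b\ge\frac1{8\varepsilon}-4 .$$

The best of the three sequences forces regret $\Omega(1/\varepsilon+\sqrt{z/(d\varepsilon)})$.

Play independent copies of it on the $d$ coordinates in turn. Each copy ends in zero, so the matrices in (2) are diagonal. The combined sequence is thus $(\varepsilon,\frac zdI)$-gradual. The cube has half-width $1/(2\sqrt d)$ and regret adds over coordinates, so the scalar bound is multiplied by $\sqrt d/2$. ∎

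**Proof of Theorem 3(b).**

1. A noise block satisfies (2) with $\varepsilon=0$ and $Z=0$.
2. Take $g_t=\frac12(1,w_t)$, where $(w_t)$ is a noise block. Then $4\operatorname{tr}\Delta_t=1+t\le t+\lceil t/2\rceil=4\operatorname{tr}S_t$. The first coordinate contributes nonnegative regret, and the second contributes $\Omega(\sqrt T)$.
3. Follow a noise block of size $n$ by $n+1$ copies of $\operatorname{sign}\Sigma$, with $\operatorname{sign}0=1$. At the final time, $\Delta_T=S_T=2n+1$. The expected regret is at least $\mathbb E|\Sigma|=\Omega(\sqrt T)$. ∎

## Appendix D. Omitted Proofs for Section 6

**Proof of Corollary 1.** Fix $u$, and let $a_b$ be the gradient at $u$ during the $b$-th run of identical losses, with $a_0=0$. Summing over the runs begun by time $t$,

$$\sum_b(a_b-a_{b-1})^{\otimes2}\preceq4\sum_ba_b^{\otimes2}\preceq\frac43\sum_{s\le t}\nabla f_s(u)^{\otimes2}+4I .$$

The last step holds because every completed run has length at least three. The gradients at $u$ are therefore $(2/3,4I)$-gradual, and (6) applies. ∎

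**Proof of Corollary 2.** Let $J_t=\sum_{s\le t}e^{\mathrm i\vartheta s}g_s$, and use the features $\phi_t=\operatorname{Re}(e^{-\mathrm i\vartheta t}J_{t-1})/A$. For a real unit vector $v$, expanding the square gives

$$v^\top S_tv+2A\,v^\top C_tv=|v^\top J_t|^2\le A^2 .$$

Consequently,

$$\|C_t^\top v\|^2\ge\frac{(v^\top S_tv-A^2)_+^2}{4A^2}\ge\Lambda\big(v^\top S_tv-A^2(1+\Lambda)\big).$$

Theorem 1(b) with $z=A^2(1+\Lambda)$ proves the first claim.

For moving averages, take $\vartheta=2\pi\lfloor w/2\rfloor/w\in[2\pi/3,\pi]$. The coefficient of $a_s$ in $J_t$ is $1/w$ times a geometric sum with ratio $e^{\mathrm i\vartheta}$. This sum vanishes when it has $w$ terms, and it always has modulus at most $1/\sin(\vartheta/2)\le2$. At most $w-1$ coefficients are nonzero, so $\|J_t\|\le2$. ∎
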